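# Max-Margin Markov Networks Are Consistent Exactly on Binary Chains and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-margin Markov networks are commonly held to be inconsistent unless the labels are nearly deterministic. We determine the factor graphs on which they are Fisher consistent for the Hamming loss: the labels must be binary, the factors pairwise, and the graph a disjoint union of paths and cycles. On these graphs, raising the score towards its Lipschitz envelope yields an excess risk bound with an optimal constant, free of the number of sites and of any noise assumption. At degree three, and on grids, every decoder can lose a factor arbitrarily close to two, which is the worst possible.

## 1 Introduction

Structured prediction seeks a labelling $z$ of $m$ sites that is close to the true labelling $y$ in the Hamming distance $d$. If $\mu$ is the conditional law of $y$ given the input, the *Hamming risk* of $z$ is
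$$\operatorname{risk}_d(z;\mu):=\sum_y\mu(y)\,d(z,y).$$
A *max-margin Markov network* (Taskar et al., 2003; Tsochantaridis et al., 2005) instead learns a score $\theta$, a sum of potentials over the factors of a graph, by minimising
$$\operatorname{risk}_\ell(\theta;\mu):=\sum_y\mu(y)\,\ell_\theta(y),\qquad \ell_\theta(y):=\max_{y'}\big(d(y,y')+\theta(y')\big)-\theta(y).\tag{1}$$
The method is *Fisher consistent* if an optimal labelling can be decoded from every minimiser of (1).

When each labelling has its own free score, consistency holds if one entire labelling has probability above one half, and it holds without this assumption for two binary sites. It fails as soon as a site has three values (Liu, 2007; Nowak-Vila et al., 2022). Results of this kind have motivated replacements for (1) (Fathony et al., 2018; Nowak-Vila et al., 2020). However, they do not decide the question for binary networks, because the graph restricts $\theta$ and so changes the minimisers.

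We settle the question for every factor graph. In particular, a binary chain of any length is consistent however noisy its labels are, while a single site with three neighbours destroys consistency.

Section 2 fixes notation; Section 3 proves consistency on chains and cycles (Theorem 1, Corollary 2), gives a quadratic-time decoder for chains (Proposition 3), and treats the usual argmax decoder (Proposition 4); Section 4 shows that every other network is inconsistent (Theorem 6); Section 5 measures how severe the failure can be (Theorem 8); and Sections 6 and 7 discuss related work and conclude. Proofs are in the appendices.

## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, $t_+:=\max(t,0)$, and $\mathbf 1[P]$ for the indicator of a proposition $P$. The label space is $Y:=Y_1\times\dots\times Y_m$, where each $Y_i$ is finite with at least two elements. Given weights $w_i>0$ with sum $W$, we equip $Y$ with the metric
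$$d(y,y'):=\sum_{i=1}^m w_i\,\mathbf 1[y_i\ne y_i'].$$
The set of distributions on $Y$ is $\mathscr P(Y)$, and openness of its subsets is meant in the relative topology.

A *network* is a collection of subsets of $[m]$, called *factors*, that covers $[m]$. Its *scores* form the linear space $\Theta$ of functions $\theta(y)=\sum_C\theta_C(y_C)$, with one arbitrary real function $\theta_C$ for each factor $C$. Two distinct sites are *neighbours* if some factor contains both.

A network is *chain-like* if every site has two values, every factor has at most two sites, and every site has at most two neighbours. Its graph is then a disjoint union of paths and cycles. Some standard binary networks are the following.

- Independent tagging. The factors are singletons, and (1) is a sum of hinge losses. This network is chain-like.
- Sequence segmentation. The factors are the pairs $\{i,i+1\}$. This network is chain-like.
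- Image segmentation. The factors are the edges of a grid. This network is not chain-like once the grid contains a $2\times3$ block.

The least values of the two risks are $\operatorname{risk}_d^*(\mu)$ and $\operatorname{risk}_\ell^*(\mu)$. The second is attained, since (1) is nonnegative and polyhedral in $\theta$. A score that attains it is a *minimiser at $\mu$*.

A *decoder* is a Borel map $\psi:\Theta\to\mathscr P(Y)$, and its risk is averaged over $z\sim\psi(\theta)$. It is *consistent at $\mu$* if $\operatorname{risk}_d(\psi(\theta);\mu)=\operatorname{risk}_d^*(\mu)$ for every minimiser $\theta$ at $\mu$. An *argmax decoder* returns a maximiser of $\theta$.

Two standard bounds hold for every network:
$$d(z,y)\le\ell_\theta(y)\ \text{ for }z\in\operatorname{argmax}\theta,\qquad \operatorname{risk}_\ell^*(\mu)\le2\operatorname{risk}_d^*(\mu).\tag{2}$$
For the first, take $y'=z$ in (1). For the second, the score $\theta=-d(z,\cdot)$ has $\ell_\theta=2d(z,\cdot)$ by the triangle inequality.

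The *Lipschitz envelope* of $\theta$ is its least 1-Lipschitz majorant (McShane, 1934),
$$\theta^\sharp(y):=\max_{y'\in Y}\big(\theta(y')-d(y,y')\big).$$

## 3 Consistent networks

Throughout this section the network is chain-like and $Y=\{-1,+1\}^m$. Each score has a unique expansion
$$\theta(y)=c+\frac12\sum_i h_iy_i+\frac12\sum_{\{i,j\}}J_{ij}y_iy_j,$$
where the last sum is over pairs of neighbours. We denote the two couplings at a site $i$ by $J_{ij}$ and $J_{ik}$, reading a missing coupling as zero.

For a single site, one proves that the hinge loss is consistent by clipping the score, that is, by replacing $\theta$ with $\theta^\sharp$. For a network, $\theta^\sharp$ need not lie in $\Theta$. It turns out to be enough to move as far towards $\theta^\sharp$ as $\Theta$ allows.

**Theorem 1.** *Let the network be chain-like; and let $\theta\in\Theta$. Then there is $\bar\theta\in\Theta$, depending measurably on $\theta$, with coefficients $\bar h,\bar J$ such that*
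$$\theta\le\bar\theta\le\theta^\sharp\qquad\text{and}\qquad|\bar h_i|+\big||\bar J_{ij}|-|\bar J_{ik}|\big|\le w_i\quad\text{for all }i\in[m].\tag{3}$$
*For any $\bar\theta$ satisfying (3), the decoder $\psi$ that draws independent $z_i\in\{-1,+1\}$ with means $\bar h_i/w_i$ satisfies*
$$\mathbb E_{z\sim\psi(\theta)}\,d(z,y)\le\tfrac12\,\ell_\theta(y)\quad\text{for all }y\in Y.\tag{4}$$

Inequality (4) halves the first bound in (2) on every example. This exactly cancels the factor of two in the second bound.

**Corollary 2.** *Let the network be chain-like; let $\psi$ be as in Theorem 1; and let $\psi_0(\theta):=(\operatorname{sign}\bar h_i)_{i\in[m]}$, with $\operatorname{sign}0:=1$. Then $\operatorname{risk}_\ell^*=2\operatorname{risk}_d^*$, and for all $\theta\in\Theta$ and $\mu\in\mathscr P(Y)$*
$$\begin{aligned}\operatorname{risk}_d(\psi(\theta);\mu)-\operatorname{risk}_d^*(\mu)&\le\tfrac12\big(\operatorname{risk}_\ell(\theta;\mu)-\operatorname{risk}_\ell^*(\mu)\big),\\ \operatorname{risk}_d(\psi_0(\theta);\mu)-\operatorname{risk}_d^*(\mu)&\le\operatorname{risk}_\ell(\theta;\mu)-\operatorname{risk}_\ell^*(\mu).\end{aligned}$$
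*The constants $\frac12$ and $1$ are optimal among randomised and deterministic decoders respectively.*

**Remark.** Integrating over the input gives the same inequalities for any joint law of inputs and labels and any measurable model $x\mapsto\theta_x$. Every rate for the excess max-margin risk is therefore also a rate for the excess Hamming risk.

### 3.1 Decoding a chain

The proof of Theorem 1 obtains $\bar\theta$ from a linear program with exponentially many constraints. On a path $1,\dots,m$, a few forward and backward passes suffice instead.

First exchange the names of the two values at some sites so that every coupling is nonnegative. A *push* from $i$ to a neighbour $j$ with sign $\sigma\in\{-1,+1\}$ sets
$$\delta:=\min\Big\{J_{ij},\ \tfrac12\big(\sigma h_i+J_{ij}-J_{ik}-w_i\big)_+\Big\}$$
and updates
$$h_i\leftarrow h_i-\sigma\delta,\qquad h_j\leftarrow h_j+\sigma\delta,\qquad J_{ij}\leftarrow J_{ij}-\delta.$$
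A *round* pushes with both signs from $i$ to $i+1$ for $i=1,\dots,m-1$, and then with both signs from $i$ to $i-1$ for $i=m,\dots,2$.

**Proposition 3.** *Let the network be a binary path. Perform rounds until one of them sends no positive coupling to zero, and then clip $h_i$ to $[-w_i,w_i]$ at each site whose couplings both vanish. This takes $O(m^2)$ arithmetic operations and returns the coefficients $\bar h,\bar J$ of a score satisfying (3).*

### 3.2 The argmax decoder

The usual decoder, which on a chain is the Viterbi algorithm, is consistent outside a degenerate set of distributions.

**Proposition 4.** *Let the network be chain-like. Every argmax decoder is consistent at $\mu$ if either*

1. *$\mu$ is strictly positive; or*
2. *the graph has no cycle and $\operatorname{risk}_d(\cdot\,;\mu)$ has a unique minimiser.*

Some such hypothesis is needed. On a chain, ties at just two sites can leave the argmax little better than guessing.

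**Example 5.** Take a path with unit weights and an odd number $m\ge5$ of sites, and let
$$\theta(y):=\frac12\sum_{i=2}^{m-1}y_i-\frac12\sum_{i=1}^{m-1}y_iy_{i+1}.$$
To draw $y\sim\mu$, choose uniformly one of the three shifts of the periodic pattern $+,+,-$. Then, at each of the two end sites, change a $+$ to a $-$ with probability $\frac14$.

The score $\theta$ is a minimiser at $\mu$, and its unique maximiser is $(-,+,-,\dots,+,-)$. This labelling has risk $(3m-1)/6$, whereas $\operatorname{risk}_d^*(\mu)=(m+1)/3$. The decoders of Corollary 2 attain the latter value.

## 4 Inconsistent networks

Theorem 1 rests on the fact that the stronger of two couplings outweighs the weaker. The strongest of three need not outweigh the other two, and no choice of decoder makes up for this.

**Theorem 6.** *Assume the network is not chain-like. Then there is an open set $U$ of strictly positive distributions, all with the same set of minimisers, such that each $z\in Y$ is suboptimal for the Hamming risk on a nonempty open subset of $U$. In particular, every decoder is inconsistent on a nonempty open set.*

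**Remark.** The whole set of minimisers is constant on $U$, so selecting a particular one, such as the minimiser of least norm, does not help.

Theorem 1, Proposition 4 and Theorem 6 combine to give the classification.

**Corollary 7.** *For any network and any positive weights, the following are equivalent.*

1. *The network is chain-like.*
2. *Some decoder is consistent at every distribution.*
3. *Every argmax decoder is consistent at every strictly positive distribution.*
4. *Some decoder satisfies (4) for every $\theta\in\Theta$.*

## 5 The price of inconsistency

By (2), the argmax of a minimiser has at most twice the optimal Hamming risk. One might hope that a better decoder keeps this ratio near one when the degree is small. In fact the worst ratio jumps from one at degree two to two at degree three.

**Theorem 8.** *Fix $\epsilon>0$. There is a binary pairwise network with unit weights on a rectangular grid, and a score $\theta$, with the following property. For every decoder $\psi$ there is a nonempty open set of strictly positive distributions $\mu$ at which $\theta$ is a minimiser and*
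$$\operatorname{risk}_d(\psi(\theta);\mu)>\big(\tfrac12-\epsilon\big)m,\qquad\operatorname{risk}_d^*(\mu)<\big(\tfrac14+\epsilon\big)m.$$
*The same holds on a planar graph of maximum degree three.*

**Remark.** Guessing every label by a fair coin has risk $m/2$. On these networks, exact minimisation of (1) can thus be almost uninformative, although nearly three quarters of the labels can be predicted correctly.

## 6 Discussion

For a single binary site, Corollary 2 is the classical bound for the hinge loss (Zhang, 2004; Bartlett et al., 2006). For a single site with more values, (1) is the loss of Crammer and Singer (2001), whose inconsistency is analysed by Liu (2007). Theorem 8 embeds that multiclass failure in a sparse binary network.

Much subsequent work obtains consistency by changing the objective. Fathony et al. (2018) and Nowak-Vila et al. (2020) use game-theoretic losses, and Mao et al. (2023) and Mohri and Zhong (2026) use smooth ones. Nowak-Vila et al. (2020) leave the statistical properties of (1) itself to future work. Finocchiaro et al. (2019) show that a polyhedral surrogate has a consistent decoder when its optimal risk is proportional to that of the target loss. Our Lemma 11 takes their polyhedral point of view.

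The nearest earlier work is that of Nowak-Vila et al. (2022), who study (1) with unrestricted scores and a general loss. They prove consistency, for a suitable decoder, for tree metrics and for the Hamming loss on two bits. They also give a necessary condition and ask whether it is sufficient, and Fei and Luo (2026) give counterexamples. The first two cases in the proof of Theorem 6 involve a single unrestricted factor, so they belong to that setting and we claim no novelty for them. Lemma 10 adapts to networks the formula of Nowak-Vila et al. (2022) for the optimal max-margin risk as a transport problem.

To our knowledge, consistency on chains and cycles with three or more sites, the decoders, the obstruction at degree three and its sharp price are new.

## 7 Conclusion

Whether a binary pairwise max-margin network is consistent for the Hamming loss depends only on its maximum degree. Up to degree two it has the same excess risk guarantee as the binary support vector machine. From degree three onwards it is always inconsistent, and in the worst case nothing improves on the elementary factor of two.

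## Appendix A. Proofs for Section 3

Write $y^i$ for $y$ with its $i$th sign reversed. A score $\phi$ with coefficients $h,J$ satisfies
$$\phi(y^i)-\phi(y)=-y_i\,(h_i+J_{ij}y_j+J_{ik}y_k).\tag{5}$$

**Lemma 9.** *Let $\theta,\phi:Y\to\mathbb R$ satisfy $\theta\le\phi\le\theta^\sharp$.*

1. *We have $\ell_\phi\le\ell_\theta$, and every maximiser of $\theta$ maximises $\phi$.*
2. *Let $i\in[m]$; $\eta\ge0$; and $A\subseteq Y$. If $\phi(y^i)-\phi(y)\ge w_i+\eta$ for all $y\in A$, then $\phi+\eta\mathbf 1_A\le\theta^\sharp$.*

*Proof.* By the triangle inequality,
$$\max_{y'}\big(d(y,y')+\theta^\sharp(y')\big)=\max_{y',y''}\big(d(y,y')-d(y',y'')+\theta(y'')\big)\le\max_{y''}\big(d(y,y'')+\theta(y'')\big).$$
Together with $\theta\le\phi\le\theta^\sharp$, this gives $\ell_\phi\le\ell_\theta$. The claim about maximisers follows from $\max\theta^\sharp=\max\theta$.

For the second part, $\theta^\sharp$ is 1-Lipschitz, so every $y\in A$ satisfies
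$$\phi(y)+\eta\le\phi(y^i)-w_i\le\theta^\sharp(y^i)-w_i\le\theta^\sharp(y).\qquad\blacksquare$$

**Proof of Theorem 1.** The set $\{\phi\in\Theta:\theta\le\phi\le\theta^\sharp\}$ is a polytope containing $\theta$. Let $\bar\theta$ maximise $\sum_y\phi(y)$ over it. Breaking ties lexicographically makes $\theta\mapsto\bar\theta$ semialgebraic, and hence Borel.

Suppose the second condition in (3) fails at $i$. Name the couplings so that $|\bar J_{ij}|\ge|\bar J_{ik}|$, with $j$ an actual neighbour if $i$ has one. Then
$$\eta:=|\bar h_i|+|\bar J_{ij}|-|\bar J_{ik}|-w_i>0.$$
Choose signs $\sigma,\tau$ with $\sigma\bar h_i=|\bar h_i|$ and $\sigma\tau\bar J_{ij}=|\bar J_{ij}|$. Let
$$A:=\{y:y_i=-\sigma,\ y_j=\tau\},$$
omitting the condition on $y_j$ if $i$ has no neighbour. Then $\mathbf 1_A\in\Theta$. By (5), every $y\in A$ satisfies
$$\bar\theta(y^i)-\bar\theta(y)=|\bar h_i|+|\bar J_{ij}|+\sigma\bar J_{ik}y_k\ge w_i+\eta.$$
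By Lemma 9, $\bar\theta+\eta\mathbf 1_A$ lies in the polytope. This contradicts the choice of $\bar\theta$ and proves (3).

Now let $\bar\theta$ be any score satisfying (3). Since $|\bar h_i|\le w_i$, the decoder $\psi$ is well defined. Apply Lemma 9 and take $y'=-y$ in (1). The pairwise terms cancel, leaving
$$\ell_\theta(y)\ge\ell_{\bar\theta}(y)\ge W+\bar\theta(-y)-\bar\theta(y)=\sum_i(w_i-\bar h_iy_i).\tag{6}$$
Since $d(z,y)=\frac12\sum_iw_i(1-z_iy_i)$, the right-hand side equals $2\,\mathbb E_{z\sim\psi(\theta)}d(z,y)$. $\blacksquare$

**Proof of Corollary 2.** Averaging (4) over $\mu$ gives
$$2\operatorname{risk}_d^*(\mu)\le2\operatorname{risk}_d(\psi(\theta);\mu)\le\operatorname{risk}_\ell(\theta;\mu).$$
With (2), this proves $\operatorname{risk}_\ell^*=2\operatorname{risk}_d^*$ and the first inequality.

Let $u_i:=\mathbb E_\mu y_i$. Then $2\operatorname{risk}_d^*(\mu)=\sum_iw_i(1-|u_i|)$, and a labelling $z$ has excess Hamming risk $\sum_{i:z_iu_i<0}w_i|u_i|$. By (6),
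$$\operatorname{risk}_\ell(\theta;\mu)-\operatorname{risk}_\ell^*(\mu)\ge\sum_i\big(w_i|u_i|-\bar h_iu_i\big).\tag{7}$$
Every term on the right is nonnegative. If $z=\psi_0(\theta)$ has $z_iu_i<0$, then $\bar h_iu_i\le0$, so the $i$th term is at least $w_i|u_i|$. This proves the second inequality.

For optimality, take $\theta=0$ and let $\mu$ be the point mass at $y$. The excess max-margin risk is $W$. Any randomised output has expected distance at least $W/2$ from some $y$, and any deterministic output $z$ has distance $W$ from $y=-z$. $\blacksquare$

**Proof of Proposition 3.** Apart from its effect on the constant $c$, which we do not track, a push adds $2\delta\,\mathbf 1[y_i=-\sigma,\ y_j=\sigma]$ to the current score $\phi$. If $\delta>0$, then on this set (5) gives
$$\phi(y^i)-\phi(y)\ge\sigma h_i+J_{ij}-J_{ik}\ge w_i+2\delta.$$
Similarly, clipping at a site with zero couplings and $|h_i|>w_i$ adds $(|h_i|-w_i)\mathbf 1[y_i=-\operatorname{sign}h_i]$, and on this set $\phi(y^i)-\phi(y)=|h_i|$. By Lemma 9, the score stays between $\theta$ and $\theta^\sharp$ throughout.

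Couplings stay nonnegative and never increase. Hence there are at most $m$ rounds, each costing $O(m)$.

Write $J_i:=J_{i,i+1}$, with $J_0=J_m=0$, and set
$$a_i:=h_i+J_{i-1}-J_i,\qquad b_i:=h_i-J_{i-1}+J_i.$$
The second condition in (3) says precisely that $|a_i|,|b_i|\le w_i$. A push along an edge whose coupling stays positive has the following effect, and changes no other $a$ or $b$.

| Push | At the source | At the target |
|---|---|---|
| $i\to i+1$, $\sigma=+1$ | $b_i\leftarrow\min(b_i,w_i)$ | $b_{i+1}$ rises by $2\delta$ |
| $i\to i+1$, $\sigma=-1$ | $a_i\leftarrow\max(a_i,-w_i)$ | $a_{i+1}$ falls by $2\delta$ |
| $i\to i-1$, $\sigma=+1$ | $a_i\leftarrow\min(a_i,w_i)$ | $a_{i-1}$ rises by $2\delta$ |
| $i\to i-1$, $\sigma=-1$ | $b_i\leftarrow\max(b_i,-w_i)$ | $b_{i-1}$ falls by $2\delta$ |

Pushes along zero couplings do nothing. Consider the last round and a maximal block of sites $r,\dots,s$, with $r<s$, joined by positive couplings.

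After the forward pass, $a_i\ge-w_i$ and $b_i\le w_i$ for $r\le i<s$. By the table, the backward pass preserves these inequalities. It also establishes $a_i\le w_i$ and $b_i\ge-w_i$ for $r<i\le s$. This settles the interior of the block.

At its ends, $J_{r-1}=J_s=0$ gives $a_r\le b_r$ and $b_s\le a_s$. Therefore
$$-w_r\le a_r\le b_r\le w_r,\qquad-w_s\le b_s\le a_s\le w_s.$$
A site in no such block has both couplings zero, and satisfies the condition after clipping. $\blacksquare$

**Proof of Proposition 4.** Let $\theta$ be a minimiser at $\mu$, and let $\bar\theta$ satisfy (3). By (7), $\bar h_i=w_i\operatorname{sign}u_i$ whenever $u_i\ne0$. It suffices to show that both couplings of $\bar\theta$ vanish at every such site. Each maximiser $z$ of $\bar\theta$ then has $z_i=\operatorname{sign}u_i$ at those sites and so is optimal. By Lemma 9, this covers every maximiser of $\theta$.

In the first case, the two sides of (6) have the same mean under the strictly positive $\mu$, so equality holds for every $y$. Thus $-y$ maximises $d(y,\cdot)+\bar\theta(\cdot)$. Comparing $v=-y$ with $v^i$ gives $\bar\theta(v^i)-\bar\theta(v)\le w_i$ for every $v\in Y$. Maximising over $v$ in (5) yields
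$$|\bar h_i|+|\bar J_{ij}|+|\bar J_{ik}|\le w_i,$$
so the couplings vanish wherever $|\bar h_i|=w_i$.

In the second case, every $u_i$ is nonzero, so (3) forces $|\bar J_{ij}|=|\bar J_{ik}|$ at every site. One of these couplings is missing at the end of each path. Hence they all vanish. $\blacksquare$

**Verification of Example 5.** Here $h_1=h_m=0$, and $h_i=1$ otherwise. Let $y'$ agree with $y$ on a set $I$ of sites and with $-y$ elsewhere. Then $d(y,y')+\theta(y')$ exceeds its value at $y'=-y$ by
$$\sum_{\{i,j\}\in\partial I}y_iy_j-\sum_{i\in I}(1-h_iy_i),$$
where $\partial I$ is the set of edges with exactly one end in $I$. This quantity is additive over the maximal intervals of $I$, and each term $1-h_iy_i$ is nonnegative. There are three kinds of interval.

- An interval containing an end site has at most one boundary edge, and its second sum is at least $1$.
- An interior interval containing a $-$ has two boundary edges, and its second sum is at least $2$.
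- An interior interval of $+$ signs contributes positively only if both adjacent sites are $+$. This requires three consecutive $+$ signs, which never occur under $\mu$.

Hence $-y$ attains the maximum in (1), and $\ell_\theta(y)=\sum_i(1-h_iy_i)$ on the support of $\mu$. We have $u_1=u_m=0$, and $u_i=\frac13$ otherwise. Thus
$$\operatorname{risk}_\ell(\theta;\mu)=\tfrac23(m+1)=2\operatorname{risk}_d^*(\mu),$$
and $\theta$ is a minimiser by Corollary 2.

Finally,
$$\theta(y)=\frac12\sum_{i<m}\Big(\frac{y_i+y_{i+1}}2-y_iy_{i+1}\Big)-\frac{y_1+y_m}4.$$
Each bracket is $1$ if $y_i\ne y_{i+1}$, and at most $0$ otherwise. The unique maximiser is therefore the alternating labelling with both ends $-$. Its risk is $1+\frac{m-1}2\cdot\frac13+\frac{m-3}2\cdot\frac23=\frac{3m-1}6$. $\blacksquare$

## Appendix B. Proofs for Section 4

Given $\theta$, call $y'$ a *response* to $y$ if it maximises $d(y,\cdot)+\theta(\cdot)$. The next two lemmas hold for every network.

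**Lemma 10.** *Let $\theta\in\Theta$; and let $(y,y')$ be a random pair such that $y\sim\mu$, $y'$ is a response to $y$, and $\mathbb E\phi(y')=\mathbb E\phi(y)$ for all $\phi\in\Theta$. Then $\theta$ is a minimiser at $\mu$.*

*Proof.* Every $\phi\in\Theta$ satisfies
$$\operatorname{risk}_\ell(\phi;\mu)\ge\mathbb E\big(d(y,y')+\phi(y')-\phi(y)\big)=\mathbb E\,d(y,y'),$$
with equality for $\phi=\theta$. $\blacksquare$

In particular, if two labellings are responses to one another, then $\theta$ is a minimiser at the uniform distribution on them.

**Lemma 11.** *Let $\mu_1,\dots,\mu_n$ have a common minimiser. Then there is an open set $U$ of strictly positive distributions, all with the same set of minimisers, whose closure contains every $\mu_j$.*

*Proof.* The set
$$Q:=\{s\in\mathbb R^Y:s\ge\ell_\theta\text{ for some }\theta\in\Theta\}$$
is a projection of a polyhedron, and so is a polyhedron. It lies in the nonnegative orthant, and $\min_{s\in Q}\langle\mu,s\rangle=\operatorname{risk}_\ell^*(\mu)$. Choose a vertex $s^*$ of $Q$ minimising $\langle\sum_j\mu_j,\cdot\rangle$. As the $\mu_j$ have a common minimiser, $s^*$ minimises each $\langle\mu_j,\cdot\rangle$.

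Let $K$ be the convex cone of linear functionals minimised over $Q$ at $s^*$. Since $s^*$ is a vertex, $K$ has nonempty interior, and its interior points are minimised only at $s^*$. Since $Q$ is closed under adding nonnegative vectors, $K$ lies in the nonnegative orthant.

Let $U:=\mathscr P(Y)\cap\operatorname{int}K$. This set is nonempty and open, and its elements are strictly positive. At each of them the set of minimisers is $\{\theta:\ell_\theta=s^*\}$. Every $\mu_j$ lies in $K$, and hence in the closure of $U$ by convexity. $\blacksquare$

**Proof of Theorem 6.** It suffices to find finitely many distributions that have a common minimiser but no common optimal labelling. Lemma 11 then supplies $U$, and a labelling that is suboptimal at $\mu_j$ remains so nearby. For the last claim, fix a minimiser $\theta$ shared by $U$ and take $z$ in the support of $\psi(\theta)$.

Name the values at each site $0,1,\dots$. Each construction below uses at most four sites. We hold the other sites at $0$ and add $-w_i\mathbf 1[y_i\ne0]$ to the score for each of them. Then $d(y,y')+\theta(y')$ does not depend on the values of $y'$ at those sites, so we may ignore them.

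*Case 1: some site has at least three values.* Take $\theta=0$ on that site. Any two distinct values are responses to one another. So $\theta$ is a minimiser at the uniform distributions on $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$, which have no common optimal value.

From now on all sites are binary, and we identify a labelling with its set of ones.

*Case 2: some factor contains three sites.* Call them $1,2,3$, with $w_1\le w_2,w_3$. Let
$$\theta(y):=-W\,\mathbf 1[y_1+y_2+y_3\text{ is even}].$$
An even labelling $y'$ has $d(y,y')+\theta(y')\le0$. Distances between odd labellings are at most $w_2+w_3$. Hence $\{1,2,3\}$ and $\{1\}$ are responses to one another, as are $\{2\}$ and $\{3\}$. The uniform distribution on the first pair forces $z_1=1$, and that on the second forces $z_1=0$.

If neither case applies, some site has three neighbours. Call the site $4$ and the neighbours $1,2,3$, with $w_1\le w_2,w_3$. Let $F:=\{1,2,3,4\}$.

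*Case 3: the sites $1,2,3$ are pairwise neighbours.* The quadratic
$$\theta(y):=-w_4y_4-W\,(y_1+y_2+y_3-1-2y_4)^2$$
belongs to $\Theta$. The square vanishes exactly on $F,\{1\},\{2\},\{3\}$, and any other $y'$ has $d(y,y')+\theta(y')\le0$. For distinct $y,y'$ among these four,
$$d(y,y')+\theta(y')=w_4y_4+\sum_{k\le3}w_k\mathbf 1[y_k\ne y_k'].$$
The last sum is at most $w_2+w_3$. So $F$ and $\{1\}$ are responses to one another, as are $\{2\}$ and $\{3\}$. We conclude as in Case 2.

*Case 4: two of the sites $1,2,3$ are not neighbours.* Let
$$\theta(y):=-(1-y_4)\sum_{k\le3}w_ky_k-y_4\Big(w_2+w_3+w_4-w_1+W\sum_{k\le3}(1-y_k)\Big).$$
Each monomial involves at most one site besides $4$, so $\theta\in\Theta$. Since $\theta\le0=\theta(\emptyset)$, the labelling $\emptyset$ is a response to $F$.

For $y=\{k\}$ with $k\le3$, the value of $d(y,y')+\theta(y')$ is

- $w_k-2w_k\mathbf 1[k\in y']$ if $4\notin y'$;
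- $2w_1-w_k$, which is at most $w_k$, if $y'=F$;
- at most $0$ otherwise.

Thus every subset of $\{1,2,3\}\setminus\{k\}$ is a response to $\{k\}$, and $F$ is also a response to $\{1\}$. In particular, $\theta$ is a minimiser at the uniform distribution on $\{2\}$ and $\{3\}$, which forces $z_1=0$.

After exchanging the names $2$ and $3$ if necessary, one of the two rows for $y'$ below applies. Draw $(y,y')$ from a uniformly random column.

| $y$ | $F$ | $\{1\}$ | $\{1\}$ | $\{2\}$ | $\{3\}$ |
|---|---|---|---|---|---|
| $y'$, if $2,3$ are not neighbours | $\emptyset$ | $F$ | $\{2,3\}$ | $\{1\}$ | $\{1\}$ |
| $y'$, if $1,2$ are not neighbours | $\emptyset$ | $F$ | $\{3\}$ | $\{1\}$ | $\{1,2\}$ |

In every column $y'$ is a response to $y$. If no factor contains both $j$ and $k$, then every $\phi\in\Theta$ satisfies
$$\phi(\emptyset)+\phi(\{j,k\})=\phi(\{j\})+\phi(\{k\}).$$
It follows that $\mathbb E\phi(y')=\mathbb E\phi(y)$. By Lemma 10, $\theta$ is a minimiser at the law of $y$. This law has $\mathbb P(y_1=1)=\frac35$, which forces $z_1=1$. $\blacksquare$

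**Proof of Corollary 7.** The first statement implies the fourth by Theorem 1, and the third by Proposition 4. The fourth implies the second by (2). Each of the second and third implies the first by Theorem 6. $\blacksquare$

## Appendix C. Proofs for Section 5

We first build a score on a grid whose zeros form an equidistant code.

**Lemma 12.** *Let $n\ge4$ be even; $N\ge1$; and $R:=n-2+N$. On the $R\times n!$ grid with unit weights and $m=R\,n!$ sites, there are labellings $y^1,\dots,y^n\in\{0,1\}^m$ and a score $P$ such that*

1. *$P$ vanishes at these labellings and is at least $1$ elsewhere;*
2. *all distances $d(y^c,y^{c'})$ with $c\ne c'$ equal one number $D$, where $0<D\le\frac{mn}{2(n-1)}$;*
3. *at $N\,n!$ of the sites, exactly half of these labellings equal $1$.*

*Proof.* The permutations of $[n]$ can be listed, each once, as $\pi_1,\dots,\pi_{n!}$, so that $\pi_{t+1}=\tau_t\circ\pi_t$, where $\tau_t$ exchanges two consecutive values $a_t$ and $a_t+1$ (Johnson, 1963).

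Give the rows levels $\lambda_1\le\dots\le\lambda_R$, in which $n/2$ occurs $N$ times and every other element of $[n-1]$ occurs once. Define
$$y^c_{r,t}:=\mathbf 1[\pi_t(c)>\lambda_r].$$
For $c\ne c'$, a row of level $\lambda$ contributes
$$n!\,\frac{2\lambda(n-\lambda)}{n(n-1)}\le n!\,\frac{n}{2(n-1)}$$
to $d(y^c,y^{c'})$. This proves the second claim. The rows of level $n/2$ give the third.

Let $P_1(y)$ count the violations of the following constraints, each of which concerns one edge of the grid:

- $y_{r,t}\ge y_{r+1,t}$, with equality if $\lambda_r=\lambda_{r+1}$;
- $y_{r,t}=y_{r,t+1}$ if $\lambda_r\ne a_t$.

For $a\in[n-1]$, let $v_{a,t}$ be the entry of $y$ in column $t$ and in the first row of level $a$. Set $v_{0,t}:=1$ and $v_{n,t}:=0$. Define
$$P_2(y):=\sum_{t<n!}\Big(v_{a_t-1,t}-v_{a_t+1,t}-\mathbf 1[v_{a_t,t}\ne v_{a_t,t+1}]\Big),\qquad P:=2\,n!\,P_1+P_2.$$
Each term involves at most one site or one edge, so $P\in\Theta$. Since $P_2\ge-2(n!-1)$, we have $P\ge1$ whenever $P_1\ne0$.

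Suppose $P_1(y)=0$. The first constraints say that $y_{r,t}=\mathbf 1[p_t>\lambda_r]$ for unique $p_t\in[n]$. The second say that either $p_t=p_{t+1}$ or $\{p_t,p_{t+1}\}=\{a_t,a_t+1\}$. The $t$th term of $P_2$ is then
$$\mathbf 1\big[p_t\in\{a_t,a_t+1\}\big]-\mathbf 1[p_t\ne p_{t+1}].$$
This equals $0$ if $p_{t+1}=\tau_t(p_t)$, and $1$ otherwise. Hence $P(y)$ is a nonnegative integer. It vanishes exactly when $p_t=\pi_t(c)$ for all $t$, where $c=\pi_1^{-1}(p_1)$, that is, when $y=y^c$. $\blacksquare$

**Proof of Theorem 8.** Apply Lemma 12, choosing first $n$ and then $N$ so large that
$$\frac n{4(n-1)}<\frac14+\epsilon,\qquad\frac N{2R}>\frac12-\epsilon.$$
For the score $-mP$, any two distinct codewords are responses to one another.

Let $\mu_c$ give mass $\frac12$ to $y^c$ and mass $\frac1{2(n-1)}$ to each other codeword. Pair $y^c$ with a uniformly chosen other codeword, and put the two in random order. Both members of the pair have law $\mu_c$. By Lemma 10, $-mP$ is therefore a common minimiser at $\mu_1,\dots,\mu_n$. Let $U$ be given by Lemma 11, and let $\theta$ be any of the minimisers shared by its elements.

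For every $c$,
$$\operatorname{risk}_d^*(\mu_c)\le\operatorname{risk}_d(y^c;\mu_c)=\frac D2<\Big(\frac14+\epsilon\Big)m.$$
The average of the $\mu_c$ is uniform on the code. By the third claim of Lemma 12, every $z\in Y$ satisfies
$$\frac1n\sum_{c=1}^n\operatorname{risk}_d(z;\mu_c)\ge\frac{N\,n!}2>\Big(\frac12-\epsilon\Big)m.$$
Averaging over $z\sim\psi(\theta)$ shows that $\operatorname{risk}_d(\psi(\theta);\mu_c)>(\frac12-\epsilon)m$ for some $c$. Both strict inequalities persist on an open neighbourhood of $\mu_c$, and this neighbourhood meets $U$. This proves the claim for grids.

For degree three, split every site into two adjacent twins. One twin takes the upper and left edges, and the other takes the lower and right edges. The resulting graph is planar with maximum degree three.

Move each pairwise term of $P$ to the corresponding edge and each unary term to either twin. Then add a sufficiently large multiple of the number of twin pairs that disagree. The new score vanishes on the duplicated codewords and is at least $1$ elsewhere. The quantities $m$ and $D$ and the number of balanced sites all double, so the preceding argument applies unchanged. $\blacksquare$
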